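# The Price of Few Rounds in Federated Newton Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Newton sketch methods approximate the Hessian by collecting a $k\times M$ sketch from each of $m$ clients, with $k$ proportional to the effective dimension $d$. This takes $mdM$ numbers, although $\widetilde O(dM)$ numbers describe the result. We determine how much of the factor $m$ can be removed in $r$ rounds. For small regularization, the optimal total upload is
$$dM+d^2(mM/d)^{1/r}$$
bits, up to logarithmic factors, powers of $r$, and one bit per client per round. The lower bound holds for arbitrary randomized protocols, even with a free downlink. Avoiding the Hessian does not remove the obstacle: halving the initial error of ridge regression already takes $d^2m^{1/r}/r^{O(1)}$ bits. In particular, when $M=m=d$, near-optimal communication requires $\Theta(\log d/\log\log d)$ rounds. The main tool is a lemma showing that short protocols cannot detect small perturbations of a distributed, nearly consistent Gaussian linear system.

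## 1 Introduction

Newton-type methods save communication rounds by sending curvature information. In FedNS and FedNDES (Li et al. 2024), each client sends a sketch of its square-root Hessian. The main saving in FedNDES is to lower the sketch size from the number of features $M$ to the effective dimension $d$.

Every one of the $m$ clients uses this sketch size. The server therefore receives $md$ rows, whereas a centralized Newton sketch needs only $\widetilde O(d)$. The surplus has a cause: with heterogeneous data, a client does not know whether the other clients already cover its curvature. It can find out through interaction, but that uses up the rounds which a Newton method is meant to save.

We ask how far the total upload can be reduced with a given number of rounds. Our contributions are as follows.

**1) Lower bounds.** We prove that an $r$-round Hessian approximation costs at least $dM+d^2(mM/d)^{1/r}$ words, up to powers of $r$. Any method that halves the error of ridge regression costs at least $d^2m^{1/r}$ words, in the same sense. Neither bound restricts the form of the messages.

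**2) A matching algorithm.** We adapt the refinement sampling of Cohen et al. (2015) to choose a separate sketch size for each client. It attains the first bound, and it attains the second when $M=O(d)$ and $m\le d$.

All proofs are in the appendix.

### 1.1 Related Work

**Newton sketch.** The method is due to Pilanci and Wainwright (2017). Lacotte, Wang, and Pilanci (2021) reduced its sketch size to the effective dimension, and Li et al. (2024) carried both ideas to the federated setting.

**Distributed regression.** Take $M=d$ and $b$-bit entries. Vempala, Wang, and Woodruff (2020) showed that constant-accuracy regression costs $\widetilde\Theta(m+d^2b)$ bits on a blackboard. Ghadiri et al. (2024) obtained $\widetilde O(mdb+d^2b)$ bits over point-to-point links in polylogarithmically many rounds, and also used refinement sampling. Arjevani and Shamir (2015) proved a quadratic lower bound for one round, and multi-round bounds under a structural assumption.

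**Rounds versus communication.** Braverman and Oshman (2017) proved an $m^{1/r}$ tradeoff for set disjointness. The idea of hiding a few important players among many others appears there and in Alon et al. (2015). We use the same idea with a different hiding mechanism.

**Hidden linear structure.** Raz (2016) analyzed parity learning by approximating posteriors with affine subspaces. Chen and Grossman (2019) used a hidden subspace over $\mathbb F_2$ to fool broadcast protocols. Over the reals, memory lower bounds for estimating a solution are given by Sharan, Sidford, and Valiant (2019), Dagan, Kur, and Shamir (2019), and OpenAI (2026). Our proof follows Raz's viewpoint and uses a Gaussian version of the density-restoring partition of Göös, Pitassi, and Watson (2017).

## 2 Backgrounds

### 2.1 Federated Ridge Regression

Client $j\in[m]$ holds a matrix $A_j$ with $M$ columns and a label vector $y_j$. Stack these into $A$ and $y$. For $0<\lambda\le1/2$, put
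$$L(w)=|Aw-y|^2+\lambda|w|^2,\qquad H=A^\top A+\lambda I,\qquad d_\lambda(A)=\operatorname{Tr}(A^\top AH^{-1}).$$
An input is *admissible* if $\|A\|_F\le1$, $|y|\le1$ and $d_\lambda(A)\le d$, where $1\le d\le M$. Write $L^*=\min L$. We study two tasks.

- **(H) Hessian approximation.** Output $\widetilde H$ with $\frac12H\preceq\widetilde H\preceq\frac32H$.
- **(P) Progress.** Output $w$ with $L(w)-L^*\le\frac12(L(0)-L^*)+\lambda$.

Task (H) is the sketching step of FedNS. For a general loss, $A_j$ is the local square-root Hessian at the current iterate.

### 2.2 Communication Model

In each of $r$ rounds, all clients simultaneously upload nonempty bit strings. A message is any measurable function of the client's data, shared randomness, and all messages of earlier rounds. Given the last two, each client's possible messages form a prefix-free set. The server computes its output from the messages and the shared randomness.

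A protocol *solves* a task if it succeeds with probability at least $2/3$ on every admissible input. Its *cost* is the largest expected total upload over admissible inputs. Downlink and computation are free. Every protocol costs at least $rm$.

## 3 Newton Sketch with Client-Dependent Sketch Sizes

Set
$$\Delta=(mM/d)^{1/r},\qquad \Phi_r=dM+d^2\Delta .$$
Let $\ell=C\log(2mM)$ for a large constant $C$, and let $\alpha_t=\min\{1,\Delta^t/m\}$. The first $r-1$ rounds locate the important rows using short projections. The last round sends those rows in full.

> **Algorithm 1.** Each score $u_i$ is rounded up to a positive multiple of $1/(mM)$.
>
> 1. **Clients.** Replace $A_j$ by $(A_j^\top A_j)^{1/2}$, rounded to $O(\log(mM/\lambda))$ bits, and call the rows $a_i$. Draw a shared random $R\in\{\pm k^{-1/2}\}^{M\times k}$ with $k=\lceil d\ell\rceil$. Put $\bar a_i=R^\top a_i$. For each row of client $j$, set $u_i=\bar a_i^\top(R^\top A_j^\top A_jR+\lambda I)^{-1}\bar a_i$.
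> 2. For $t=1,\dots,r-1$:
>    - **Clients.** Upload each $(\bar a_i,u_i)$ independently with probability $\alpha_tu_i$.
>    - **Server.** Broadcast $\bar H_t=\lambda I+\sum_{\text{received}}\bar a_i\bar a_i^\top/(\ell u_i)$.
>    - **Clients.** Set $u_i\leftarrow\min\{u_i,\,2\bar a_i^\top\bar H_t^{-1}\bar a_i\}$.
> 3. **Clients.** Upload each $(a_i,u_i)$ independently with probability $p_i=\min\{1,\ell u_i\}$.
> 4. **Server.** Output $\widetilde H=\lambda I+\sum_{\text{received}}a_ia_i^\top/p_i$.

**Complexity Analysis.** After round $t$, the scores have expected sum $O(d\ell/\alpha_t)$. Each early round therefore sends $O(d\ell\Delta)$ rows of length $O(d\ell)$. The last round sends $O(d\ell^2/\alpha_{r-1})$ rows of length $M$. Since $dM/\alpha_{r-1}\le\Phi_r$, each round costs $O(\Phi_r\ell^2)$ words in expectation.

## 4 Theoretical Guarantees

The lower bounds use the following condition, in which $C_1$ is a sufficiently large absolute constant.

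**Assumption 1.** $\min\{m,d\}\ge C_1r^4$ and $\log(1/\lambda)\ge C_1r^2\log(mM)$.

For constant $r$, this allows a polynomial condition number. For $r=O(\log m)$, it allows polylogarithmic word length. Some ill-conditioning is necessary for (P), because accelerated gradient descent solves it in $O(\lambda^{-1/2})$ rounds.

### 4.1 Communication Analysis for Hessian Approximation

**Theorem 1 (Upper bound).** *For every $r\ge1$, task (H) can be solved in $r$ rounds at cost*
$$O\big(rm+r\,\Phi_r\log^2(2mM)\log(mM/\lambda)\big).$$
*With $O(mM\log(mM/\lambda))$ more bits, task (P) can be solved in the same rounds.*

**Theorem 2 (Lower bound for the Hessian).** *Under Assumption 1, every $r$-round protocol that solves (H) has cost*
$$\Omega\big(r^{-7}\,\Phi_r\log(1/\lambda)\big).$$

Thus the $mdM$ upload of a FedNDES sketching step is optimal for one round, up to logarithms. A second round lowers the optimum to $dM+d^{3/2}\sqrt{mM}$.

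### 4.2 Communication Analysis for Optimization

An optimization method need not approximate the Hessian. The next theorem shows that it still pays the factor $m^{1/r}$.

**Theorem 3 (Lower bound for progress).** *Under Assumption 1, every $r$-round protocol that solves (P) has cost*
$$\Omega\big(r^{-7}\,d^2m^{1/r}\log(1/\lambda)\big).$$
*The same bound holds for finding $w$ with $L(w)\le2L^*$.*

For $M=O(d)$ and $m\le d$, this matches Theorem 1 up to logarithms and powers of $r$.

The theorem also bounds sketch sizes. Let $M=d$, with words of $O(\log(1/\lambda))$ bits. The average sketch size per client and round must be $\Omega(d\,m^{1/r-1}/r^8)$. If all clients use one fixed size, as in FedNS, that size must be $\Omega(d/r^{12})$ however large $m$ is. To see the latter, give data to only $\lceil C_1r^4\rceil$ clients and apply the theorem to them.

**Corollary 1.** *Let $M=d$, $m=\lceil d^\gamma\rceil$ for a fixed $\gamma\in(0,1]$, and $\log(1/\lambda)=\log^3d$. For either task, $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for cost $d^2\operatorname{polylog}d$. With $\Theta(\log\log(1/\lambda))$ rounds, the optimal cost is $d^{2+\Theta(1/\log\log d)}$.*

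Indeed, Assumption 1 holds for $r=O(\log d/\log\log d)$ and large $d$. Moreover, $m^{1/r}$ is polylogarithmic exactly when $r=\Omega(\log d/\log\log d)$. A doubly logarithmic round count, the target of FedNDES, is therefore incompatible with a total sketch size of $\widetilde O(d)$.

### 4.3 Masking by a Hidden Linear System

Both lower bounds rest on the following lemma. In it, $C_0$ is an absolute constant and players may stay silent in rounds prescribed by the protocol.

**Lemma 1 (Masking).** *Let $p,s,n,q,r\ge1$ and $a\ge2$ be integers with $n\le s/(8ar)$. Let $Q\ge(2psq)^{C_0}$, and put*
$$\sigma=Q^{-a},\qquad c=\frac{s^2\log_2Q}{4a}.$$
*Player $j\in[p]$ holds $G_j\in\mathbb R^{n\times s}$ and $G_jZ+\sigma\Xi_j+E_j\in\mathbb R^{n\times q}$. The matrices $G_j$, $\Xi_j$ and $Q^2Z$ are independent and standard Gaussian, and $E=(E_j)$ is fixed. Let $P_E$ be the law of the transcript of a deterministic $r$-round protocol.*

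*If $E$ and $E'$ differ by at most $Q^{-30r}$ in every entry, then every set $\mathcal T$ of transcripts of length at most $c$ satisfies*
$$|P_E(\mathcal T)-P_{E'}(\mathcal T)|\le Q^{-1/2}.$$

The perturbation may be far larger than the noise $\sigma$. It may then be obvious from the pooled data, yet a short protocol does not detect it.

Our instances use nested random sets of clients $S_0\supseteq S_1\supseteq\cdots$, each about $m^{1/r}$ times smaller than the previous one. The data that distinguish $S_{t+1}$ are a perturbation of a linear system shared by $S_t$. As long as $S_t$ has sent few bits, its members cannot tell whether they belong to $S_{t+1}$. So $S_{t+1}$ gets only its proportional share of the next round's upload, and the argument repeats.

## 5 Compared with Related Work

Table 1 omits logarithms, word length, powers of $r$, and the additive term $rm$.

| Work | Setting | Rounds | Upper bound | Lower bound |
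|---|---|---|---|---|
| Li et al. (2024) | one sketching step | $1$ | $mdM$ | – |
| Vempala et al. (2020) | regression, $M=d$ | unrestricted | $d^2$ | $d^2$ |
| Ghadiri et al. (2024) | regression, $M=d$, downlink charged | polylog | $md+d^2$ | $md$ |
| Braverman and Oshman (2017) | (H), coordinate rows | $r$ | – | $d\,m^{1/r}$ |
| Theorems 1, 2 | (H) | $r$ | $\Phi_r$ | $\Phi_r$ |
| Theorems 1, 3 | (P), $m\le d=M$ | $r$ | $d^2m^{1/r}$ | $d^2m^{1/r}$ |

*Table 1: Total communication.*

**Compared with regression bounds.** The earlier lower bounds in Table 1 are consistent with a two-round protocol of cost $\widetilde O(md+d^2)$. Theorem 3 rules this out. For $m=d$, it shows that any protocol with this cost needs $\Omega(\log d/\log\log d)$ rounds. We know of no earlier lower bound of this kind for regression.

**Compared with set disjointness.** If all rows are coordinate vectors, a Hessian approximation reveals the union of the clients' supports. This gives the fourth row of Table 1. Each such row carries only $\log d$ bits, so the resulting bound is weaker than ours by a factor $d$.

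## 6 Conclusion

In the ill-conditioned regime, the factor $m$ in federated Newton sketching is unavoidable in one round. With $r$ rounds and $M=d$, it can be reduced to $m^{1/r}$ and no further, up to logarithms and powers of $r$.

Three questions remain: 1) the optimal cost of (P) when $M\gg d$, where our bounds do not match; 2) the tradeoff for $\lambda$ larger than Assumption 1 allows; 3) the correct power of $r$.

## Appendix: Proofs

We use three published facts.

- **(F1)** (Tropp 2012.) Let $X_i$ be independent $k\times k$ matrices with $0\preceq X_i\preceq(2/\ell)I$ and $\sum\mathbb EX_i\preceq I$. Then $\|\sum(X_i-\mathbb EX_i)\|\le1/4$ except with probability $2ke^{-\Omega(\ell)}$.
- **(F2)** (Cohen, Nelson, and Woodruff 2016.) Let $\|F\|\le1$, and let $R$ be a normalized random sign matrix with at least $C'(1+\|F\|_F^2+\log(1/\delta))$ columns, for an absolute constant $C'$. Then $\|F^\top(RR^\top-I)F\|\le1/2$ except with probability $\delta$.
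- **(F3)** (Davidson and Szarek 2001.) A standard Gaussian $N\times k$ matrix with $N\ge k$ has $\sigma_{\min}\ge\sqrt N-\sqrt k-t$ except with probability $e^{-t^2/2}$.

Auxiliary notation in A.1 and A.2 is local to those subsections.

### A.1 Proof of Theorem 1

We may assume $r\le\log_2(2mM)$, since further rounds change $\Phi_r$ by at most a constant factor. Choose the rounding so that $A^\top A$ changes by at most $\lambda/(10M)$ in norm. Then $H$ changes by a factor $1\pm0.1$, and $d_\lambda$ changes by at most $1$.

From now on, $A$ is the rounded matrix. Put $\bar H=R^\top A^\top AR+\lambda I$, and define
$$\tau_i=a_i^\top H^{-1}a_i,\qquad \bar\tau_i=\bar a_i^\top\bar H^{-1}\bar a_i .$$

**Projection.** We have $\lambda\tau_i=\min_z\{|a_i+A^\top z|^2+\lambda|z|^2\}$. The same formula gives $\lambda\bar\tau_i$ when $R^\top$ is applied inside the first term.

For $a_i\ne0$, let $F=[A^\top,a_i]$ and $S=F^\top F+\operatorname{diag}(\lambda I,0)$. Then $\|FS^{-1/2}\|\le1$. Eliminating the last column gives $\|FS^{-1/2}\|_F^2=1+d_\lambda(A\Pi)\le d+2$, where $\Pi$ projects onto $a_i^\perp$. Apply (F2) to $FS^{-1/2}$ and take a union bound. With probability at least $0.99$, we get $\bar\tau_i\ge\tau_i/2$ for all $i$.

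**Correctness.** Initially $u_i\ge\bar\tau_i$. While this holds, each summand in $\bar H_t$ is at most $\bar H/\ell$, and so is the sum of their expectations. By (F1), $\bar H_t\preceq2\bar H$ with high probability, which preserves $u_i\ge\bar\tau_i$.

In the last round, therefore, $p_i\ge\min\{1,\ell\tau_i/2\}$. Applying (F1) to the rows with $p_i<1$ gives $\frac34H\preceq\widetilde H\preceq\frac54H$. For large $C$, the total failure probability is below $1/3$.

**Cost.** Put $\bar d=d_\lambda(AR)$. It is concave in $ARR^\top A^\top$, so $\mathbb E\bar d\le d+1$. The initial scores sum to at most $m\bar d+1$.

Condition on $R$ and on the scores before round $t$. Let $x_i$ be $\bar a_i^\top\bar H_t^{-1}\bar a_i$ computed with row $i$ left out. Concavity and the Sherman–Morrison formula give
$$\bar d\ \ge\ \mathbb E\operatorname{Tr}(I-\lambda\bar H_t^{-1})=\alpha_t\sum_i\mathbb E\frac{u_ix_i}{\ell u_i+x_i}\ \ge\ \frac{\alpha_t}{2\ell}\sum_i\mathbb E\min\{u_i,x_i\}.$$
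This is the leave-one-out argument of Cohen et al. (2015). Each new score is at most $2\min\{u_i,x_i\}+1/(mM)$, so the new scores have expected sum $O(d\ell/\alpha_t)$. The count in Section 3 gives the cost.

For (P), the clients also send $A_j^\top y_j$, computed from their original data, to accuracy $\lambda/(3m)$. Let $g$ be the sum, and output $w=\frac34\widetilde H^{-1}g$. In the norm defined by $H$, we have $|w-w^*|_H\le\frac12|w^*|_H+\frac12\sqrt\lambda$. Squaring gives (P). ∎

### A.2 Proof of Lemma 1

Call a quantity *negligible* if it is at most $(ps)^{O(1)}/Q$. Note that $s\ge16$ and $n,r\le s/16$. By the choice of $C_0$, the number $Q$ exceeds any fixed power of $2psq$ that we need.

**Step 0: Reduction to one entry.** Change $E$ into $E'$ one entry at a time. For one such change, fix the other columns of $Z$ and $\Xi_j$, so that each player can compute those columns of its input from $G_j$. Absorb the remaining shifts into the message functions. Make the row containing the changed entry public.

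We are left with the following model. Let $\theta\sim N(0,Q^{-4}I_s)$. Player $j$ holds $X_j=[G_j,y_j]$, which has at most $n$ rows and satisfies $y_j=G_j\theta+\sigma\zeta_j$. The public row is $[g_0^\top,\ g_0^\top\theta+\sigma\zeta_0+e]$. Write $P_e$ for this experiment. There are $pnq$ changes, and their direction is arbitrary, so it suffices to show
$$P_0(\mathcal T)\le P_e(\mathcal T)+\text{negligible}\qquad\text{for }|e|\le Q^{-30r}.\tag{1}$$
Probabilities below refer to $P_0$ unless stated otherwise.

In any dimension, let $\omega$ be the standard Gaussian measure and $\varphi_\sigma$ the density of $N(0,\sigma^2I)$. Given $\theta$, the density of a block $X=[G,y]$ relative to $\omega$ is
$$\Lambda(X,\theta)=\varphi_\sigma(y-G\theta)/\varphi_1(y).$$
It factors over rows and is invariant under orthogonal row operations. Call $X$ *tame* if $\|G\|_F\le\sqrt Q$ and $|y|\le1$. All inputs are tame outside a negligible event. A tame block with at most $n$ rows satisfies
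$$\Lambda\le2\sigma^{-n}\le D:=2Q^{s/(8r)}.$$

We also need an elementary estimate. Let $f$ be a Gaussian density with covariance at least $\beta^2I$. If $\delta\le1$ and $|v|\le\delta\beta/Q$, then
$$|f(y+v)-f(y)|\le\delta f(y)+e^{-Q}\max f.\tag{2}$$
Indeed, if $y$ is within Mahalanobis distance $Q/4$ of the mean, the log-ratio is at most $\delta/2$ in absolute value. Otherwise both values are at most $e^{-Q}\max f$.

**Step 1: Refining the transcript.** We let the players announce extra information, including some exact row combinations. Each player keeps a *residual* matrix $X$, which is publicly known to lie in a set $\mathcal R$. Initially the residual is the whole input and $\mathcal R$ is the whole space. Put $\mu=\omega(\cdot\mid\mathcal R)$. Call $\mu$ *spread* if, for every unit vector $u$, the law of $u^\top X$ under $\mu$ is at most $Q^s\omega$.

Suppose the player sends a message of length $l$. Let $\mathcal S\subseteq\mathcal R$ consist of the residuals that produce this message and come from a tame input. Set
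$$\vartheta_k=Q^{sk}\,2^{-l}\,Q^{-s/(2r)}\,\omega(\mathcal R).$$
Let $k$ decrease from the number of residual rows to $0$. For each $k$, go through all rational orthogonal matrices $O=\binom UV$, where $U$ has $k$ rows, in a fixed order. At each step, remove from the current $\mathcal S$ every fibre $\{X\in\mathcal S:UX=z\}$ whose image $\mathcal R'$ under $V$ has $\omega(\mathcal R')\ge\vartheta_k$.

If the true residual is removed at $(k,O)$, the player announces $k$, $O$ and $UX$. Its new residual is $VX$, with set $\mathcal R'$. If the residual is never removed, or the input is not tame, the player *aborts*. There are countably many steps, so the procedure is measurable.

The new measure is spread. When pass $k$ begins, every fibre that fixes $k+1$ rows has measure below $\vartheta_{k+1}=Q^s\vartheta_k$. This proves the required bound whenever $u$ is a row of a rational orthogonal matrix. Such $u$ are dense in the sphere, and the bound passes to weak limits.

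Let $\tau_t$ consist of the public row and all messages and announcements through round $t$. Let $[B,b]$ stack the public row and the announced rows. If all inputs are drawn independently from $\omega$, then given $\tau_t$ the residuals are independent with laws $\mu_j$. This follows by induction from Fubini's theorem. Relative to that experiment, the likelihood of $\tau_t$ given $\theta$ under $P_e$ is therefore
$$\frac{\varphi_\sigma(b-e\mathbf e_1-B\theta)}{\varphi_1(b)}\prod_jh_j(\theta),\qquad h_j(\theta)=\int\Lambda(X,\theta)\,d\mu_j\le D.\tag{3}$$
Here $h_j\equiv1$ when $t=0$ or the residual is empty.

Let $P^{(j)}$ be $P_0$ with only $X_j$ redrawn independently from $\omega$. On the event that $X_j$ is tame,
$$P_0\le D\,P^{(j)}.\tag{4}$$
Under $P^{(j)}$, the residual has law $\mu_j$ even given $\tau_t$, $\theta$ and the other inputs. For each message, the unremoved set has measure below $\vartheta_0$. By Kraft's inequality and (4), a player aborts with a tame input in a given round with probability at most $DQ^{-s/(2r)}$. This is negligible.

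Call $\tau_t$ *regular* if nobody has aborted, $1/Q\le|g_0|\le\sqrt Q$, and the original messages have total length at most $c$. Outside a negligible event, a transcript in $\mathcal T$ has a regular refinement.

Suppose player $j$ has sent $c_j$ bits and announced $k_j$ rows. Then
$$1\ge\omega(\mathcal R_j)\ge Q^{s(k_j-1/2)}2^{-c_j}.$$
Since $k_j$ is an integer, $k_j\le2c_j/(s\log_2Q)$. Hence for regular $\tau_t$, the matrix $B$ has at most $1+s/(2a)\le s/a$ rows, and $\|B\|\le Q$.

**Step 2: The announced rows are well conditioned.** If $\mu$ is spread and $\Pi$ is a fixed orthogonal projector of rank at least $s/2$, then
$$\mu\Big(\|G\|\le\sqrt Q,\ \min_{|u|=1}|u^\top G\Pi|<Q^{-6}\Big)\le Q^{-s}.\tag{5}$$
To prove this, take a $Q^{-7}$-net of unit vectors, of size at most $(3Q^7)^n\le Q^{s/2}$. For each net point, $|u^\top G\Pi|\le2Q^{-6}$ has probability at most $Q^s(2Q^{-6})^{s/2}$. A union bound gives (5).

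In round $t$, apply (5) to the old residual of player $j$. Let $\Pi$ project onto the common kernel of $B_{t-1}$ and the rows added to it by the other players in this round. This projector depends only on $\tau_{t-1}$ and the other inputs. If $\tau_t$ is regular, its rank is at least $s/2$. By (4), the exceptional event is negligible.

Outside these events, suppose $x^\top B_t=v^\top$. Split $x$ into a part $x_0$ for the old rows and parts $x_j$ for the new rows of each player. Multiplying by the projector for player $j$ gives $|x_j|\le Q^6|v|$. It follows that $|x_0^\top B_{t-1}|\le(1+pQ^{6.5})|v|$. By induction, outside a negligible event, regular $\tau_r$ satisfies
$$|x^\top B_r|\ge Q^{-7r-1}|x|\qquad\text{for all }x.\tag{6}$$

**Step 3: The residual likelihoods are locally flat.** Put $\rho_t=Q^{-2-16t}$. Write $\theta=\theta_t+\rho_tz_t$, where $z_t$ is standard Gaussian and independent of $\theta_t$. Take these auxiliary variables to be conditionally independent of the inputs given $\theta$. In particular, $\theta_0=0$.

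Let $\gamma_t$ be the density of $N(\theta_t,\rho_t^2I)$. Let $\nu_t$ be the Gaussian probability measure with density proportional to $\gamma_t(z)\varphi_\sigma(b-Bz)$. We will define numbers $\alpha_j$ as functions of $(\tau_t,\theta_t)$. Given these, put
$$F_t=\{z:\ |h_j(z)-\alpha_j|\le\alpha_j/Q\ \text{ for all }j\}.$$
Call $(\tau_t,\theta_t)$ *good* if $\tau_t$ is regular and

1. $\alpha_j\ge1/(2QD)$ for all $j$;
2. $\operatorname{vol}\big(\mathrm{Ball}(\theta_t,Q\rho_t)\setminus F_t\big)\le(\rho_t/Q^2)^s$;
3. the mean of $\nu_t$ is within $\sqrt Q\rho_t$ of $\theta_t$.

**Claim.** *Outside a negligible event, if $\tau_t$ is regular, then $(\tau_t,\theta_t)$ is good and $\theta\in F_t$.*

We first record what goodness implies. The covariance of $\nu_t$ is $(\rho_t^{-2}I+\sigma^{-2}B^\top B)^{-1}$. It lies between $\rho_t^2\Pi_{\ker B}$ and $\rho_t^2I$. Because $B$ has at most $s/a$ rows and norm at most $Q$, the density of $\nu_t$ is at most $\rho_t^{-s}\sigma^{-s/a}=(Q/\rho_t)^s$. Properties 2 and 3 now give, for every $|v|\le\rho_t$,
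$$\nu_t\{z:\ |z-\theta_t|\le Q\rho_t/4,\ z-v\in F_t\}\ge1-2Q^{-s}.\tag{7}$$

By (3), the posterior of $\theta$ is proportional to $\nu_t\prod_jh_j$. By (7), it is at most $2\nu_t$ on $F_t$. Given $\theta$, the residual $X$ of player $j$ has law $\Lambda(X,\theta)\mu_j(dX)/h_j(\theta)$. So, given a good $(\tau_t,\theta_t)$, on the event $\theta\in F_t$ we have
$$\operatorname{Law}(\theta,X)\le\frac3{\alpha_j}\,\Lambda(X,\theta)\,\nu_t(d\theta)\,\mu_j(dX).\tag{8}$$

*Proof of the Claim.* The mean of $\nu_t$ minimizes $|z-\theta_t|^2/\rho_t^2+|b-Bz|^2/\sigma^2$. At $z=\theta$, this expression is at most $|z_t|^2+\sum_{j\ge0}|\zeta_j|^2$, which is at most $Q$ outside a negligible event. This proves property 3 for every $t$. For $t=0$, take $\alpha_j=1$.

Now condition on a good $(\tau_{t-1},\theta_{t-1})$ and fix $j$. Write $\nu,\mu,h,\alpha,\rho$ for the objects at time $t-1$, and $\mu',h'$ for the player's objects at time $t$. Restrict all probabilities and expectations to the event that $\theta\in F_{t-1}$ and player $j$ does not abort. Put $\beta=\rho Q^{-10}$.

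*(a) A smooth approximation to $h'$.* By Chebyshev's extremal inequality, every polynomial $f$ of degree at most $s$ satisfies
$$|f(0)|\le\Big(\frac{s+1}{s-1}\Big)^s\max_{[1,s^2]}|f|\le9\max_{[1,s^2]}|f|.$$
By Hahn–Banach, there is a signed measure $\kappa$ on $[1,s^2]$, of total variation at most $9$, with $\int f\,d\kappa=f(0)$ for all such $f$.

Let $h'_x$ be $h'$ with the variance $\sigma^2$ replaced by $\sigma^2+x\beta^2$. Define
$$\tilde h=\int h'_x\,d\kappa(x),\qquad \bar h=\int h'_x\,d|\kappa|(x).$$
Let $n'$ be the number of rows in the new residual. If $n'=0$, then $\tilde h=h'$. Otherwise Fourier inversion gives
$$h'(z)-\tilde h(z)=(2\pi)^{-n'}\int e^{-\sigma^2|\xi|^2/2}\,\psi(\xi)\left[\int\frac{e^{i\xi^\top(y-Gz)}}{\varphi_1(y)}\,d\mu'\right]d\xi,$$
where $\psi(\xi)=1-\int e^{-x\beta^2|\xi|^2/2}d\kappa(x)$. Taylor expansion to degree $s$ shows that
$$|\psi(\xi)|\le10\min\{1,(s\beta|\xi|)^{2s+2}\}\le10(s\beta|\xi|)^{s/2}.$$

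Fix $\xi$ and put $u=\xi/|\xi|$. The bracket is a Fourier transform evaluated at $|\xi|z$. The transformed function is bounded in modulus by $2(2\pi)^{n'/2}$ times the density of $u^\top G$. That density integrates to $1$ and, by spreadness, is at most $Q^s(2\pi)^{-s/2}$. By Plancherel's theorem, the bracket has $L^2(dz)$ norm at most $2(2\pi)^{n'/2}(3Q/|\xi|)^{s/2}$. Minkowski's inequality then gives
$$\|h'-\tilde h\|_2^2\le400\,\sigma^{-2n}(3Qs\beta)^s\le(Q^2\beta)^s.$$
Hence the set $N=\{|h'-\tilde h|>Q^{-s}\}$ has volume at most $(Q^4\beta)^s$.

*(b) The set $N$ is sparse near $\theta$.* By (8), the law of $(\theta,X)$ is at most
$$6QD^2(Q/\rho)^s\,d\theta\,\mu(dX)\le(Q^2/\rho)^s\,d\theta\,\mu(dX).$$
The set $N$ depends only on $X$. Therefore
$$P(\theta\in N)\le Q^{-4s},\qquad \mathbb E\operatorname{vol}\big(N\cap\mathrm{Ball}(\theta,2Q\rho_t)\big)\le Q^{-4s}(4Q\rho_t)^s.$$
Outside a negligible event, $\theta\notin N$ and this volume is at most $(\rho_t/Q^2)^s/p$.

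*(c) The value $h'(\theta)$ is not too small.* This estimate does not use the conditioning. By (3), the likelihood ratio of $(\theta,\tau_t)$ under $P_0$ against $P^{(j)}$ is at most $Dh'(\theta)$. That ratio is below $1/Q$ with $P_0$-probability at most $1/Q$. So $h'(\theta)\ge1/(QD)$ outside a negligible event.

*(d) The value $\bar h(\theta)$ is not too large.* Let $U,V$ be the matrices announced for the old residual $X=[G,y]$. Let $w\sim N(0,x\beta^2I)$ have the dimension of $Vy$, and put $f_G(y)=\int\varphi_\sigma(y-Gz)\,d\nu(z)$.

Averaging $\Lambda(X,\theta)$ over an announced fibre gives $\Lambda(UX,\theta)h'(\theta)$. So (8) yields
$$\mathbb E\frac{h'_x(\theta)}{h'(\theta)}\le\frac3\alpha\iint\Lambda(UX,\theta)\,h'_x(\theta)\,d\nu\,d\mu=\frac3\alpha\int\mathbb E_w\frac{f_G(y-V^\top w)}{\varphi_1(y)}\,d\mu,$$
where the integrals run over $X$ that do not abort. For these $X$, we have $\max f_G/\varphi_1(y)\le D$.

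By (5), outside $\mu$-measure $Q^{-s}$, the Gaussian density $f_G$ has covariance at least $(\rho Q^{-6})^2I$. Except with probability $e^{-Q}$, we have $|w|\le Q\beta=\rho Q^{-9}$. By (2) with $\delta=1$, the last integral is at most $2\int h\,d\nu+3DQ^{-s}$.

By (7), $\int h\,d\nu\le(1+1/Q)\alpha+2DQ^{-s}$. Together with property 1, this bounds the expectation by $7$. Integrating against $|\kappa|$ and applying Markov's inequality gives $\bar h(\theta)\le Qh'(\theta)$ except with probability $63/Q$.

*(e) Flatness.* Suppose $|z-\theta|\le2Q\rho_t$. For tame residuals, $|G(z-\theta)|\le Q^2\rho_t=Q^{-4}\beta$. Using (2) with $\delta=Q^{-3}$, followed by (c) and (d), we get
$$|\tilde h(z)-\tilde h(\theta)|\le Q^{-3}\bar h(\theta)+9De^{-Q}\le2Q^{-2}h'(\theta).$$
Part (c) also gives $Q^{-s}\le Q^{-2}h'(\theta)$.

Define the new $\alpha_j$ to be $\tilde h(\theta_t)$. Recall that $|\theta-\theta_t|\le\sqrt Q\rho_t$ and $\theta\notin N$. Thus $\alpha_j$ and all values of $h'$ on $\mathrm{Ball}(\theta,2Q\rho_t)\setminus N$ lie in $(1\pm4Q^{-2})h'(\theta)$. A union bound over $j$, with (b) and (c), gives properties 1 and 2 and $\theta\in F_t$. The exceptional probabilities add over rounds, which proves the Claim.

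**Step 4: Absorbing the shift.** Fix a good $(\tau_r,\theta_r)$ that satisfies (6). There is a vector $v$ with $Bv=e\mathbf e_1$ and $|v|\le Q^{1-23r}\le\rho_r/Q^2$. Put
$$J=\prod_j\alpha_j\cdot\int\gamma_r(z)\varphi_\sigma(b-Bz)\,dz.$$
By the definition of $F_r$,
$$\int_{F_r}\gamma_r(z)\varphi_\sigma(b-Bz)\prod_jh_j(z)\,dz\le(1+1/Q)^pJ.$$

For the shifted experiment, substitute $z-v$ for $z$. On the set in (7), we have $\gamma_r(z-v)\ge(1-1/Q)\gamma_r(z)$. Therefore
$$\int\gamma_r(z)\varphi_\sigma(b-e\mathbf e_1-Bz)\prod_jh_j(z)\,dz\ge(1-1/Q)^{p+1}(1-2Q^{-s})J.$$

By (3), and up to a common factor, the first integral is the $P_0$-density of $(\tau_r,\theta_r)$ on the event $\theta\in F_r$. The second is its $P_e$-density. Integrate over the good pairs that satisfy (6) and whose transcript lies in $\mathcal T$. By Steps 1–3, this omits only a negligible part of $P_0(\mathcal T)$. Inequality (1) follows. ∎

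### A.3 The Hard Instances

Set
$$a=70r^2,\quad Q=\lambda^{-1/(2a)},\quad \varepsilon=Q^{-31r},\quad s=\Big\lfloor\frac d{100r}\Big\rfloor,\quad n=\Big\lfloor\frac s{8ar}\Big\rfloor .$$
The parameters of Lemma 1 are then $\sigma=\sqrt\lambda$ and $c=\Theta(r^{-6}d^2\log(1/\lambda))$. Assumption 1 ensures that $n\ge1$ and that $Q$ exceeds any fixed power of $mM$ that we need.

An instance with $T\le r+1$ layers is built as follows. Fix $S_0\subseteq[m]$, and let $S_t$ be a uniformly random subset of $S_{t-1}$ of size $|S_{t-1}|/K_t$. Each $j\in S_T$ has a *payload* $Y_j^{(T)}$ with $n$ rows. All other payloads are zero. For $t=T-1,\dots,0$, put
$$Y_j^{(t)}=\mathbf 1\{j\in S_t\}\Big[\,G_j^{(t)},\ \ G_j^{(t)}Z_t+\sigma\Xi_j^{(t)}+\varepsilon Y_j^{(t+1)}\Big].$$
Here $G_j^{(t)}\in\mathbb R^{n\times s}$, $\Xi_j^{(t)}$ and $Q^2Z_t$ are fresh standard Gaussian matrices. Client $j$ receives $A_j=Y_j^{(0)}/Q$, with zero labels. Omitting the index $j$ denotes stacking over clients.

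Call the instance *typical* if the squares of all its standard Gaussian entries sum to at most $\sqrt Q$. This fails with probability at most $(mM)^{O(1)}/\sqrt Q$. On typical instances, our payloads will have $\|Y^{(T)}\|_F\le\sqrt Q$. It follows that $\|Y^{(t)}\|_F\le\sqrt Q$ and $\|Z_t\|\le1/Q$ for all $t$.

Split $w=(w_0,\dots,w_{T-1},x)$ according to the layers. Put $v_t=w_t+Z_tw_{>t}$, where $w_{>t}$ includes $x$. Let $\Gamma_t$ stack the matrices $\mathbf 1\{j\in S_t\}G_j^{(t)}$. Unrolling the recursion gives $Y^{(0)}=Y^\circ+\mathcal N$, where
$$Y^\circ w=\sum_{t<T}\varepsilon^t\Gamma_tv_t+\varepsilon^TY^{(T)}x .$$
On typical instances, $\|\mathcal N\|_F^2\le Q^2\lambda$. Hence $d_\lambda(A)\le\operatorname{rank}Y^\circ+1$, and
$$\tfrac12|Y^\circ w|^2\le Q^2\,w^\top Hw\le2|Y^\circ w|^2+3Q^2\lambda|w|^2.\tag{9}$$
For each $x$, let $w(x)$ be its unique extension with all $v_t=0$. On typical instances, $|w(x)|\le2|x|$.

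Fix an $r$-round protocol of cost $\mathsf C$, extended arbitrarily to inadmissible inputs. Typical instances will be admissible. Let $\mathsf C_t$ be the expected upload in round $t$, counted only on typical instances, so that $\sum_t\mathsf C_t\le\mathsf C$.

Let $N_t$ be the number of bits sent by $S_t$ in round $t$. Let $\mathcal A_t$ be the event that $N_u\le c/(2r)$ for all $1\le u\le t$. On $\mathcal A_t$, the clients in $S_t$ send at most $c/2$ bits in the first $t$ rounds.

**Lemma 2.** *For $0\le t<\min\{r,T\}$ and $z>0$,*
$$P(\mathcal A_t,\ N_{t+1}>z)\le\frac{\mathsf C_{t+1}}{K_{t+1}\,z}+Q^{-1/4}.$$

*Proof.* Fix the shared randomness, the sets $S_0,\dots,S_t$, and the Gaussian matrices of layers $0,\dots,t-1$. Clients outside $S_t$ now have fixed inputs, so everyone can simulate them. The input of $j\in S_t$ is a fixed function of $Y_j^{(t)}$. After conditioning also on the deeper layers and sets, we are in the setting of Lemma 1, with players $S_t$ and $E_j=\varepsilon Y_j^{(t+1)}$.

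For $j\in S_t$, let $l_j$ be the length of its message in round $t+1$, and put $f_j=\min\{1,l_j/z\}$. For $x\in[0,1]$, consider the protocol that runs $t$ rounds and then has $j$ announce whether $f_j>x$. On $\mathcal A_t$, its length is at most $c/2+1\le c$.

Apply Lemma 1 and integrate over $x$. Whenever the entries of $Y^{(t+1)}$ are at most $Q$ in absolute value, the conditional mean of $\mathbf 1_{\mathcal A_t}f_j$ is within $Q^{-1/2}$ of its value at $E=0$. That value does not depend on $S_{t+1}$. Consequently,
$$\mathbb E\big[\mathbf 1\{j\in S_{t+1}\}\mathbf 1_{\mathcal A_t}f_j\big]\le\frac{\mathbb E[\mathbf 1\{j\in S_t\}f_j]}{K_{t+1}}+\frac{(mM)^{O(1)}}{\sqrt Q}.$$
If $N_{t+1}>z$, then $\sum_{j\in S_{t+1}}f_j\ge1$. Sum over $j$, using $f_j\le l_j/z$ on typical instances and $f_j\le1$ otherwise. ∎

### A.4 Proof of Theorem 2

Take $T=r$, $K_1=\dots=K_{r-1}=K$, $K_r=K'$ and $|S_r|=1$. This is possible for any positive integers with $K^{r-1}K'\le m$.

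The client in $S_r$ has payload $[I_n,W]$. The matrix $W$ has $M-rs-n\ge M/2$ columns, and its entries are independent and uniform in $\{1,\dots,\lfloor Q^{1/4}\rfloor\}$. Since $\operatorname{rank}Y^\circ\le rs+n$, typical instances are admissible. Put
$$c'=\frac{nM\log_2Q}{40}=\Theta\big(r^{-6}dM\log(1/\lambda)\big).$$
There are at least $2^{4c'}$ choices of $W$. Also $c'\ge c/2$, because $n\ge s/(16ar)$ and $M\ge100rs$.

Fix everything except $W$, with typical Gaussian matrices. Suppose $W$ and $W'$ differ in column $i$, and put $x=(-W\mathbf e_i,\mathbf e_i)$. Then $|x|\le\sqrt Q$, $[I,W]x=0$ and $|[I,W']x|\ge1$. Applying (9) at $w=w(x)$ gives
$$Q^2w^\top H_Ww\le12\,Q^{3-140r^2},\qquad Q^2w^\top H_{W'}w\ge\tfrac12Q^{-62r^2}.$$
So no output is correct for two different values of $W$.

The messages of the client in $S_r$ determine the output. There are at most $2^{2c'}$ transcripts in which this client sends at most $2c'$ bits. These transcripts contribute at most $2^{-2c'}$ to the success probability. Hence, with probability at least $0.6$, the instance is typical and this client sends more than $2c'$ bits.

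This already gives $\mathsf C\ge c'$, which proves the theorem when $\Delta<M/d$.

Otherwise, take $K=\lfloor\Delta\rfloor$ and $K'=\lfloor\Delta d/M\rfloor$, so that $K^{r-1}K'\le m$. On the event $\mathcal A_{r-1}\cap\{N_r\le c'\}$, the client sends at most $2c'$ bits. Summing Lemma 2 over the rounds therefore gives
$$\frac12\le\frac{2r\mathsf C}{Kc}+\frac{\mathsf C}{K'c'}.$$
Both $Kc$ and $K'c'$ are $\Theta(r^{-6}d^2\Delta\log(1/\lambda))$, and $\Phi_r\le2d^2\Delta$. The theorem follows. ∎

### A.5 Proof of Theorem 3

Let $m_0=\lceil2((r+1)s+1)/n\rceil=O(r^4)$ and $K=\lfloor(m/m_0)^{1/r}\rfloor$. Assumption 1 gives $K\ge1$. Since $m_0^{1/r}=O(1)$, we have $K=\Omega(m^{1/r})$.

Take $T=r+1$, $K_1=\dots=K_r=K$, $K_{r+1}=1$ and $|S_r|=m_0$. Draw a uniform sign $\chi$. Client $j\in S_r$ has payload $[g_j,\chi g_j]$, where $g_j\in\mathbb R^n$ is standard Gaussian. The last block of $w$ is thus $x=(x_1,x_2)$.

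Put $\eta=\varepsilon^{r+1}/Q$. Give client 1 one additional fixed row, which contributes $(\eta/Q)^2(x_2-1)^2$ to $L$. Only $(r+1)s+2\le d$ columns are used, and we pad with zeros to reach $M$. Typical instances are admissible.

**Progress reveals $\chi$.** On the rows of $S_r$, the matrix $[\Gamma_0,\dots,\Gamma_r,g]$ is standard Gaussian and has at least twice as many rows as columns. By (F3), its least singular value is at least $1$ with probability at least $0.99$. For typical instances on this event, (9), applied without the additional row, gives
$$Q^2L(w)\ge\tfrac12Q^2\eta^2(x_1+\chi x_2)^2+\eta^2(x_2-1)^2.$$

We have $Q^2L(0)=\eta^2$. Evaluating $L$ at $w((-\chi,1))$ gives $L^*\le24\lambda$. Our parameters also satisfy $\lambda\le Q^{-12}L(0)$. Either guarantee in the theorem therefore implies $L(w)\le\frac34L(0)$.

This forces $x_2\ge0.13$ and $|x_1+\chi x_2|\le2/Q$, so $\operatorname{sign}x_1=-\chi$. The protocol thus recovers $\chi$ with probability at least $0.65$.

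**A short transcript hides $\chi$.** Condition as in Lemma 2, with $t=r$. Apply Lemma 1 to the players $S_r$, comparing $E_j=\varepsilon[g_j,\chi g_j]$ with $E=0$. At $E=0$, the output is independent of $\chi$. Hence
$$P(\mathcal A_r,\ \operatorname{sign}x_1=-\chi)\le\tfrac12+Q^{-1/4}.$$
By Lemma 2,
$$P(\mathcal A_r^{\,c})\le\frac{2r\mathsf C}{Kc}+rQ^{-1/4}.$$
Comparing these two bounds with the recovery probability $0.65$ yields
$$\mathsf C\ge\frac{Kc}{20r}=\Omega\big(r^{-7}d^2m^{1/r}\log(1/\lambda)\big).\qquad∎$$
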